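# Rank Collapse Provably Stalls the Training of Randomly Initialised Deep ReLU Networks at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep unnormalized networks with random weights are hard to train, and this is usually blamed on vanishing gradients. Daneshmand et al. argued from experiments that the obstacle is the collapse of the hidden representations to rank one, and that training does not undo it. We prove such a statement for bias-free ReLU networks with Gaussian weights. It applies to linearly independent inputs once the depth $L$ exceeds a polynomial $\Delta^2$ in the width, the sample size and the conditioning of the inputs. However the network is scaled, gradient flow and monotone gradient descent keep its output at rank one, up to an exponentially small error, for a time $e^{\sqrt L/\Delta}$. For the logistic loss on whitened inputs the time is $e^{L/\Delta}$. The result covers initializations at which the gradient of no layer vanishes or explodes. Its main ingredient, proved with conic integral geometry, is that the collapse holds simultaneously for all inputs and all weights in a ball whose radius grows like $\sqrt L$.

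## 1 Introduction and related work

Without normalization layers or skip connections, a random network becomes harder to train as it gets deeper. The traditional diagnosis is that activations and gradients shrink or grow exponentially with depth. The traditional remedy is a better scale for the weights, chosen by matching variances [9], by measuring activations on data [18], or by setting a Lyapunov exponent to zero [13].

Daneshmand, Kohler, Bach, Hofmann and Lucchi [4] proposed a different diagnosis. They showed that the representations of a deep random linear network collapse to rank one, and they gave a lower bound on the rank under batch normalization. They then argued that rank governs training. In their experiments SGD keeps the order of the initial rank, a much larger learning rate does not rescue a collapsed network, and a rank-increasing pre-training step does. Rank collapse has since become a standard explanation for training failures, notably in transformers [6, 19].

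The two diagnoses disagree on a concrete question. *If the scale is tuned so that neither activations nor gradients vanish, can gradient descent rebuild the rank in polynomial time?* We show that in sufficiently deep ReLU networks it cannot.

### 1.1 On lower bounds for the training time

Shamir [21] proved that gradient descent can need time exponential in the depth on linear networks of width one. Hu, Xiao and Pennington [11] treated Gaussian linear networks whose width is sublinear in the depth. In both works the end-to-end product is exponentially small during the slow phase, and in [11] the iterates stay exponentially close to their starting point. For ReLU networks, Lu, Su and Karniadakis [16] identified dead layers as an obstruction. At initialization these become likely only at depth exponential in the width. All of these mechanisms are failures of norm. On the positive side, a width polynomial in the depth suffices for fast convergence [1].

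At initialization, the collapse of angles in ReLU networks has been studied for fixed pairs of inputs [12], and [4] shows that a rank-one representation makes the last-layer gradients collinear. Such statements do not control training. When gradients do not vanish, the first layer can move the inputs to exceptional positions that depend on all later weights, and activation patterns can change. We are not aware of an earlier superpolynomial lower bound that derives a failure of training from rank collapse in this regime.

### 1.2 Contributions

**(i)** We prove that rank collapse persists during training for a superpolynomial or exponential time, at every scale (Theorem 1). This includes initializations with gradients of polynomial size in all layers (Proposition 3). With the same freedom of scale, a representation of full stable rank is trained in a time independent of depth (Proposition 4).

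**(ii)** We prove that rank collapse in ReLU networks is uniform over inputs and survives adversarial changes of the weights of total size $\sqrt L/\mathrm{poly}(d)$, where $d$ is the width (Theorem 2). This radius is optimal up to the polynomial factor.

## 2 Background and preliminaries

**Network description.** The inputs are linearly independent unit vectors $x_1,\dots,x_N$, the columns of $X$. Put $\kappa=1/\sigma_{\min}(X)\ge1$. The input dimension is arbitrary. Only the span of the inputs matters, so we take it to be $\mathbb R^N$. With $\sigma(z)=\max(z,0)$, the network is
$$H_0=\sigma(W_0X),\qquad H_\ell=\sigma(W_\ell H_{\ell-1})\quad(1\le\ell\le L),\qquad F=\alpha VH_L .$$
Here $W_0\in\mathbb R^{d\times N}$, $W_\ell\in\mathbb R^{d\times d}$, and $\alpha>0$ is a fixed output scale. All of $\Theta=(W_0,\dots,W_L,V)$ is trained. The columns of $F$ are $f_1,\dots,f_N$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, including $\Theta$.

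**Definition 1 (Tuned Gaussian initialization).** Let $G_0,\dots,G_L$ have independent $\mathcal N(0,2/d)$ entries. An initialization is *admissible* if $W_\ell=c_\ell G_\ell$ with $c_\ell\in[1/3,3]$ and
$$\max(1,\Lambda)\,\|V\|_F\le d,\qquad\text{where }\Lambda:=\alpha\max_i\|H_Le_i\|\text{ at initialization}.$$
The numbers $c_\ell$ and $\alpha$ and the matrix $V$ may depend arbitrarily on the data and on $G_0,\dots,G_L$.

The range of $c_\ell$ covers the usual variances and layerwise rescaling on data. The condition on $V$ keeps the initial outputs bounded. With $V=0$, every $\alpha$ is admissible.

**Losses.** We consider two classification losses.

- The *square loss* is $\mathcal L=\frac12\|F-Y\|_F^2$, with one-hot labels $Y$ and any number of classes. Put $q=1/2$.
- The *logistic loss* is $\mathcal L=\sum_i\log(1+e^{-y_if_i})$, with scalar outputs and $y_i=\pm1$. Put $q=\log2$.

In both cases the zero function has loss $qN$. Let $N_{\max}$ be the size of the largest class. A *gradient* is any convex combination of outputs of backpropagation, with arbitrary values $\sigma'(0)\in[0,1]$. This includes all Clarke subgradients.

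**Definition 2 (Descent trajectory).** A descent trajectory is one of the following.

- *Gradient flow:* an absolutely continuous curve with $\dot\Theta=-g$ and $\frac{d}{dt}\mathcal L=-\|g\|^2$ for almost all $t$, where $g$ is a gradient at $\Theta(t)$.
- *Monotone gradient descent:* iterates $\Theta_{k+1}=\Theta_k-\eta_kg_k$, where $g_k$ is a gradient at $\Theta_k$, $0<\eta_k\le1$, and $\mathcal L(\Theta_k-\eta g_k)\le\mathcal L(\Theta_k)-\frac\eta2\|g_k\|^2$ for $0\le\eta\le\eta_k$. The iterate $\Theta_k$ has time $t=\sum_{j<k}\eta_j$.

The *training time* is $t\max(1,\Lambda^2)$.

The energy identity holds for every Clarke subgradient flow of $\mathcal L$ [5]. The factor $\Lambda^2$ prevents an artificial speed-up of the flow by a large $\alpha$. The curvature of the square loss in $V$ is at least $\Lambda^2$, and with step sizes at most $\min(1,\Lambda^{-2})$ the number of iterations is at least the training time.

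**Rank notions.** A matrix is *$\zeta$-collapsed* if all its columns lie within distance $\zeta$ of one ray $\{su:s\ge0\}$. We write $\|a\wedge b\|$ for the area of the parallelogram spanned by $a$ and $b$. For a matrix $H$ with nonnegative columns $h_i$,
$$\max_{i,j}\|h_i\wedge h_j\|\le\zeta^2\quad\Longrightarrow\quad H\text{ is }\zeta\text{-collapsed}.\tag{1}$$
Indeed, if $h_j$ is the longest column, the distance from $h_i$ to its ray is at most $\min(\|h_j\|,\zeta^2/\|h_j\|)$. We also use the stable rank $r(H)=\|H\|_F^4/\|H^\top H\|_F^2$ of [4].

## 3 Rank collapse provably stalls training

### 3.1 Main result

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $d\ge C$, $\Delta=(Nd\kappa)^C$, $L\ge\Delta^2$ and $\zeta=e^{-L/(4d^4)}$. Define*

- *(a) $T=e^{\sqrt L/\Delta}$, for either loss; or*
- *(b) $T=e^{L/\Delta}$, for the logistic loss and orthonormal inputs.*

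*With probability at least $1-1/d$ over $G_0,\dots,G_L$, the following holds for every admissible initialization and every descent trajectory. Up to training time $T$, the features $\alpha H_L$ are $\zeta\Lambda$-collapsed and the outputs $F$ are $\zeta$-collapsed. In particular,*
$$\mathcal L\ \ge\ q\,(N-N_{\max})-N\zeta .$$

Until time $T$, the network therefore gains no more over the zero function than it would by fitting a single class. With ten balanced classes, about nine tenths of that loss remain. The network need not be close to a constant function, and its loss need not stay near the initial value.

**Scope of the assumptions.** Linear independence is a full-rank condition on the input, as in [4]. It makes the task solvable by a linear model, and whitening turns such inputs into orthonormal ones.

The theorem does not cover biases, adaptive optimizers, or SGD with a constant step size. An output bias could matter for two classes, since they might then be separated by the length of the last hidden vector. The exponent $C$ is large and not optimized. We do not know whether the rate in (b) also holds in case (a).

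### 3.2 The collapse survives large changes of the weights

For $W=(W_1,\dots,W_L)$, let $\varphi_W(x)=\sigma(W_L\cdots\sigma(W_1x))$. Define
$$\lambda=\mathbb E\big[\log\|\sigma(G_1e_1)\|\ \big|\ \sigma(G_1e_1)\ne0\big].$$
At $W=G$, a fixed unit input is mapped either to zero or, typically, to a vector of length about $e^{\lambda L}$.

**Theorem 2.** *There is a universal constant $C_0$ such that, for $d\ge C_0$ and $L\ge d^{C_0}$, the following holds with probability at least $1-e^{-L/d^{C_0}}$. For all $W$ with*
$$\sum_{\ell=1}^L\|W_\ell-G_\ell\|^2\le L/d^{C_0}$$
*and all $x,x'\in\mathbb R^d_+$,*
$$\|\varphi_W(x)\wedge\varphi_W(x')\|\le e^{(2\lambda-d^{-4})L}\,\|x\|\,\|x'\| .$$

No assumption is made on data or on an optimizer. The allowed perturbations can change every layer by an amount independent of $L$, and can replace a fraction of the layers outright. The radius is optimal up to a power of $d$, because the identity matrices violate the conclusion and lie at squared distance $O(L)$.

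The proof shows that an orbit loses a factor $e^{-1/(2d)}$ of its length for each layer in which its activation pattern differs from that of a reference orbit. Orbits that keep their length therefore pass through nearly the same linear maps, and these maps contract areas.

To deduce Theorem 1, we show that a collapsed network has a small gradient only when its loss is close to a multiple of $q$. This limits the distance travelled in time $T$ to order $\log T$, and to order $\sqrt{\log T}$ in case (b). By Theorem 2, escaping takes a distance of order $\sqrt L$.

## 4 Rank versus gradient norm

**Healthy gradients do not help.** Theorem 1 applies to the following initialization.

**Proposition 3.** *There is a universal $c>0$ such that the following holds for large $d$ and $NL\le e^{cd}$. Take the logistic loss, $c_\ell=1$, $V\sim\mathcal N(0,I_d)$, and $\alpha$ such that $\Lambda=1$. With probability at least $1/4$, the initialization is admissible and*
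$$\frac{0.03}{\sqrt d}\le\|\nabla_{W_\ell}\mathcal L\|_F\le400N^2Ld\qquad\text{for all }1\le\ell\le L .$$

**A high rank does help.** The pre-training step of [4] maximizes $r(H_L)$. The next statement, a simple instance of lazy training [3], shows that coming close to the value $N$ removes the dependence on depth.

**Proposition 4.** *Let $W_0,\dots,W_L$ be any weights with $r(H_L)\ge N-\frac12$, and let $V=0$. For either loss and all sufficiently large $\alpha$, gradient flow reaches $\mathcal L\le1/10$ within training time $O(N^4)$.*

Such weights exist whenever $N\le d$. The architecture, the data, the clock and the freedom to tune $\alpha$ are the same in Theorem 1 and Proposition 4. The difference lies in the rank that the initial weights produce.

# Appendix

## A Preliminaries

Throughout, $d$ exceeds a universal constant. The constants $c>0$ and those in $O(\cdot)$ are universal. We fix
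$$\varepsilon=d^{-6},\qquad\beta=\frac{\varepsilon}{2d},\qquad m=d^{14},\qquad\tau=d^{22},\qquad\delta=d^{-60}.$$

Let $G$ be a $d\times d$ matrix with independent $\mathcal N(0,2/d)$ entries. We use the standard bounds $\mathbb P(\|G\|>4)\le e^{-cd}$ and $\mathbb P(\|G^{-1}\|>z)=O(d/z)$; for the second, see [20]. The *pattern* of $x$ is the diagonal 0/1 matrix that marks the positive coordinates of $Gx$.

Let $n\sim\mathrm{Bin}(d,1/2)$. Given $n$, let $R_0,R_1,\dots$ be independent with $R_k\sim\sqrt{2/d}\,\chi_{(n-k)_+}$. For a unit vector $x$, the length $\|\sigma(Gx)\|$ has the law of $R_0$. Put $\mu_k=\mathbb E(R_k+4\varepsilon)^\varepsilon$.

**Lemma 5.** *We have $\lambda=O(1/d)$, and for a universal $p\in(0,1)$,*
$$\mu_0=e^{\varepsilon\lambda+O(\varepsilon^2)},\qquad e^\beta\mu_k\le\mu_0\quad(k\ge1),\qquad\mathbb E(R_0R_1)^p\le e^{p(2\lambda-1/(2d))}.$$

*Proof.* The event $n<d/4$ affects these expectations by $O(e^{-cd})$, so we condition on its complement. From $\mathbb E\log\chi_n=\frac12\log n-\frac1{2n}+O(n^{-2})$ we obtain
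$$\mathbb E\log R_0=\lambda+O(e^{-cd})=O(1/d),\qquad\mathbb E\log R_1=\lambda-1/d+O(d^{-2}).$$
For $k\le1$, the usual binomial and $\chi^2$ estimates give $\mathbb ER_k^{\pm4}=O(1)$ and $\mathbb E(\log R_k)^4=O(d^{-2})$. In particular, $\mathbb E\log(R_k+4\varepsilon)=\mathbb E\log R_k+O(\varepsilon)$. Hölder's inequality and $|e^z-1-z|\le z^2e^{|z|}$ now yield
$$\mu_k=1+\varepsilon\,\mathbb E\log R_k+O(\varepsilon^2)\quad(k\le1),$$
$$\mathbb E(R_0R_1)^p=1+p(2\lambda-1/d)+O(p^2/d+d^{-2}).$$
Choose $p$ small, and note that $\mu_k$ is nonincreasing in $k$. ∎

## B Warm-up: two fixed inputs

**Lemma 6.** *Let $x,x'$ be unit vectors at angle $\theta\le\pi/2$. Let $\theta'$ be the angle between $\sigma(Gx)$ and $\sigma(Gx')$, with $\theta'=0$ if either vanishes. Then $\mathbb E\sqrt{\theta'}\le(1-d^{-5})\sqrt\theta$.*

*Proof.* We may assume $\theta>0$ and rescale $G$ to have standard entries. Put $Z=\theta'/\theta$. Since
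$$2\,\mathbb E\sqrt Z=1+\mathbb EZ-\mathbb E(1-\sqrt Z)^2,$$
it suffices to prove $\mathbb EZ\le1+e^{-cd}$ and $\mathbb E(1-\sqrt Z)^2\ge cd^{-4}$.

*The mean.* Let $x_\phi$, $0\le\phi\le\theta$, be the unit-speed arc from $x$ to $x'$. The vectors $Gx_\phi$ and $G\dot x_\phi$ are independent. If $n\ge1$ neurons are active at $x_\phi$, the direction of $\sigma(Gx_\phi)$ therefore moves at speed $\chi_{n-1}/\chi_n$, a ratio of independent variables. Its mean is $1$ for $n\ge2$ and $0$ for $n=1$.

If some neuron is active at both endpoints, the image of the arc avoids zero, and $\theta'$ is at most the integral of this speed. Otherwise, $\theta'>0$ requires a neuron that is active at $x$ but not at $x'$, with no other neuron active at both. This has probability at most $d\frac\theta{2\pi}(3/4)^{d-1}$. Since $\theta'\le\pi/2$, we get $\mathbb EZ\le1+d(3/4)^{d-1}$.

*The fluctuation.* Write the two images as $(z,a\sqrt u)$ and $(z',a'\sqrt u)$. Here $u\sim\chi_2^2$ is the squared length of the projection of the last row of $G$ onto the span of $x,x'$, and it is independent of $(z,z',a,a')$. With probability at least $c$ we have $a,a'\in[1/2,1]$ and $\|z\|^2,\|z'\|^2\in[1,d]$. Condition on such values.

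Then $\sin^2\theta'=A(u)/Q(u)$, where
$$A(u)=\|z\wedge z'\|^2+u\|a'z-az'\|^2,\qquad Q(u)=(\|z\|^2+a^2u)(\|z'\|^2+a'^2u).$$
The second difference of $Q-A/\sin^2\theta$ with step one is $2a^2a'^2\ge1/8$. For each $u\in[0,1]$, this function thus has modulus at least $1/32$ at one of $u,u+1,u+2$. Also $Q\le(d+3)^2$ on $[0,3]$. Hence $|\sin^2\theta'/\sin^2\theta-1|\ge cd^{-2}$ with probability at least $c$.

Since sine is increasing and concave on $[0,\pi/2]$, the ratio $\sin\theta'/\sin\theta$ lies between $1$ and $Z$. So $|1-\sqrt Z|\ge cd^{-2}$ on the same event. ∎

## C Stability of the collapse: proof

We cover all perturbed orbits by a branching family of convex cones. At each layer a cone is thickened, cut into small pieces, and mapped linearly on each piece. We then bound the growth of a weighted total size of the family. Two ideas are borrowed: Gaussian maps preserve Grassmann angles on average [8], and sign symmetry decouples patterns from weights [22, 10].

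### C.1 The size of a cone

A *cone* is a nonempty convex semialgebraic set that is invariant under positive scaling, does not contain $0$, and has no line in its closure. Semialgebraicity makes all choices below measurable.

Let $\gamma_k(\mathcal C)$ be the probability that a uniformly random subspace of codimension $k$ meets $\mathcal C$. Thus $\gamma_0=1$, and we set $\gamma_k=0$ for $k\ge d$. Define
$$S(\mathcal C)=\sum_{k\ge0}\tau^k\gamma_k(\mathcal C).$$
For a cone $\mathcal C\subset\mathbb R^d_+$, let
$$\mathcal C^\delta=\{h+\xi:\ h\in\mathcal C,\ \|\xi\|\le\delta\|h\|_1\}.$$
This is again a cone, because $\|\cdot\|_1$ is linear on $\mathbb R_+^d$.

**Lemma 7.** $S(\mathcal C^\delta)\le(1+O(\varepsilon^2))\,S(\mathcal C)$.

*Proof.* Let $\mathcal K$ be a closed convex cone in the usual sense that is not a subspace, and let $\Pi_{\mathcal K}$ be the projection onto it. Its intrinsic volumes $v_0,\dots,v_d$ are nonnegative and sum to one. We use two known facts.

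- The Crofton formula [2] states that $\gamma_k(\mathcal K\setminus0)=2(v_{k+1}+v_{k+3}+\cdots)$. In particular, the odd-indexed $v_j$ sum to $1/2$.
- The Steiner formula [17] states that, for a standard Gaussian vector $g$, the law of $\|\Pi_{\mathcal K}g\|^2$ is the mixture of the $\chi_j^2$ laws with weights $v_j$.

Put $\Psi(\mathcal K)=\sum_jv_j\tau^j$. Summing geometric series in the first fact gives
$$S(\mathcal K\setminus0)+\frac1{\tau-1}=\frac{2\tau}{\tau^2-1}\Psi(\mathcal K).\tag{2}$$
The second fact gives, for $u$ uniform on the sphere,
$$\Psi(\mathcal K)=\mathbb E\,e^{(1-\tau^{-2})\|\Pi_{\mathcal K}g\|^2/2}=\mathbb E\big(1-(1-\tau^{-2})\|\Pi_{\mathcal K}u\|^2\big)^{-d/2}.\tag{3}$$

Let $\mathcal K_1$ be generated by a finite $\delta$-net of the unit vectors of $\mathcal C$, and let $\mathcal K_2$ be the closure of $\mathcal C^\delta$. Every unit vector of $\mathcal K_2$ lies within $3\delta\sqrt d$ of one of $\mathcal K_1$. Since $\|\Pi_{\mathcal K}u\|=\max\{\langle u,x\rangle:x\in\mathcal K,\|x\|\le1\}$, we have
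$$\|\Pi_{\mathcal K_2}u\|^2\le\|\Pi_{\mathcal K_1}u\|^2+6\delta\sqrt d .$$
The base of the power in (3) is at least $\tau^{-2}$. Hence
$$\Psi(\mathcal K_2)\le(1-6\delta\sqrt d\,\tau^2)^{-d/2}\,\Psi(\mathcal K_1)\le(1+O(\varepsilon^2))\Psi(\mathcal K_1).$$
Now apply (2), using $1\le S(\mathcal K_1\setminus0)\le S(\mathcal C)$ and $S(\mathcal C^\delta)\le S(\mathcal K_2\setminus0)$. ∎

The *cells* of a finite family of linear functionals are the open sets on which all of them have prescribed strict signs. The next bound is the classical deletion–restriction argument.

**Lemma 8.** *Let $K$ be a convex subset of a subspace $E$. The number of cells that meet $K$ is at most the number of subfamilies, including the empty one, that are linearly independent on $E$ and have a common zero in $K$.*

*Proof.* Use induction on the family, and pick a member $a$. If $a$ vanishes on $E$, no cell meets $K$. Otherwise, by convexity, $a$ splits the trace on $K$ of a cell of the remaining family only if that cell meets $K\cap\ker a$. Apply the induction hypothesis to $K\subset E$ and to $K\cap\ker a\subset E\cap\ker a$. ∎

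### C.2 One layer

Consider the functionals $x_i-jd^{-7}x_{i'}$, for $i\ne i'$ and integers $|j|\le d^7$. A cell of this family determines the sign of a largest coordinate and, up to $d^{-7}$, the ratios of all coordinates to it. Unit vectors in one cell are therefore within distance $\varepsilon$ of each other.

Compose these functionals with a Haar orthogonal matrix independent of $G$, and add the rows of $G$. The resulting family has $M\le d^{10}$ members.

Fix a cone $\mathcal C\subset\mathbb R_+^d$ and a reference vector $\bar h\in\mathbb R^d_+\setminus0$. Let $\bar D$ be the pattern of $\bar h$, and let $\bar h'=\sigma(G\bar h)$. A *piece* $P$ is a nonempty intersection of $\mathcal C^\delta$ with a cell of the family. It has a constant pattern $D_P$. Its *child* and its *weight* are
$$\mathcal C_P=D_PGP\setminus\{0\},\qquad w_P=e^{\beta\mathbf 1[D_P\ne\bar D]}\,\sup_{x\in P}\Big(\frac{\|D_PGx\|}{\|x\|}\Big)^{\varepsilon}.$$
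Empty children are discarded, and the others are cones in $\mathbb R_+^d$. Define the potential
$$U(\mathcal C,\bar h)=S(\mathcal C)+\psi(\mathcal C,\bar h),\qquad\psi(\mathcal C,\bar h)=\inf_{x\in\mathcal C}\sqrt{\angle(x,\bar h)}.$$

**Lemma 9.** *Let $\mathcal G$ be the event that $\|G\|\le4$ and $\bar h'\ne0$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Pw_P\,U(\mathcal C_P,\bar h')\Big]\le e^{\varepsilon\lambda+O(\varepsilon^2)}\,U(\mathcal C,\bar h).$$

*Proof.* Write $\gamma_k=\gamma_k(\mathcal C^\delta)$ and $r_k=\sum_{j\ge1}\binom Mj\gamma_{k+j}$. On $\mathcal G$, all weights are at most $1+O(\varepsilon)$.

*Step 1: counting pieces.* Let $\Gamma$ be an independent standard Gaussian $k\times d$ matrix, and let $D$ be a fixed diagonal 0/1 matrix of rank greater than $k$. Put $E=\ker(\Gamma DG)$, with $E=\mathbb R^d$ for $k=0$.

The joint law of $E$ and the family of functionals is invariant under rotations. Consider a fixed subfamily of size $j$. Conditionally on its being independent on $E$, its zero set in $E$ is therefore a uniform subspace of codimension $k+j$. By Lemma 8,
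$$\#\{P:P\cap E\ne\emptyset\}\le\mathbf 1[\mathcal C^\delta\cap E\ne\emptyset]+X_k,\qquad X_k\ge0,\quad\mathbb EX_k\le r_k.\tag{4}$$

*Step 2: the terms $\gamma_0$ and $\psi$.* Fix a unit vector $x\in\mathcal C$ at angle $\theta$ from $\bar h$, and put $R=\|\sigma(Gx)\|$. Almost surely $x$ lies in a piece $P$. On $\mathcal G$, with $\theta'$ as in Lemma 6,
$$w_P\big(1+\psi(\mathcal C_P,\bar h')\big)\le(R+4\varepsilon)^\varepsilon+2\beta\,\mathbf 1[D_P\ne\bar D]+(1+O(\varepsilon))\sqrt{\theta'}+3\cdot\mathbf 1[R=0].$$
We have $\mathbb P(D_P\ne\bar D)\le d\theta/\pi$ and $\beta d=\varepsilon/2$. By Lemma 6, the expectation of the right side is at most
$$\mu_0+(1-d^{-5}+O(\varepsilon))\sqrt\theta+3\cdot2^{-d}\le\mu_0(1+\sqrt\theta)+3\cdot2^{-d}.$$
Every other piece contributes at most $5$. Using (4) and taking the infimum over $x$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Pw_P\big(1+\psi(\mathcal C_P,\bar h')\big)\Big]\le\mu_0\big(1+\psi(\mathcal C,\bar h)\big)+5r_0+3\cdot2^{-d}.\tag{5}$$

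*Step 3: the terms $\gamma_k$ with $1\le k<d$.* The number $\gamma_k(\mathcal C_P)$ is the probability over $\Gamma$ that $\mathcal C_P$ meets $\ker\Gamma$. It is zero if $D_P$ has rank at most $k$. For any $D$ of rank $n>k$ and any piece $P$, whatever its pattern, set
$$Z(D,P)=\mathbf 1[\|G\|\le4]\;\mathbf 1[P\cap\ker(\Gamma DG)\ne\emptyset]\;\sup_{x\in P}\Big(\frac{\|DGx\|}{\|x\|}\Big)^\varepsilon .$$

Let $\Sigma$ be a diagonal sign matrix. Replacing $(G,\Gamma)$ by $(\Sigma G,\Gamma\Sigma)$ preserves their law, the set of pieces, and every $Z(D,P)$. For each piece, exactly one of the $2^d$ choices of $\Sigma$ makes its pattern equal to $D$. Averaging over $\Sigma$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Pw_P\gamma_k(\mathcal C_P)\Big]\le e^\beta\sum_D\mathbb E\sum_{P:\,D_P=D}Z(D,P)=e^\beta\,2^{-d}\sum_D\mathbb E\sum_PZ(D,P),$$
where $D$ ranges over patterns of rank greater than $k$.

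Fix $D$ and let $E=\ker(\Gamma DG)$. The set $\mathcal C^\delta\cap E$ is nonempty with probability $\gamma_k$. In that case choose a unit vector $x$ in it, as a function of $E$ alone.

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(D)\cap\ker\Gamma$, a space of dimension $n-k$. Then $DGx=\Pi Gx$. Given $\Gamma$, the matrix $\Pi G$ is independent of $\Gamma DG$, because $\Gamma D\Pi=0$. Given $(\Gamma,\Gamma DG)$, the vector $DGx$ is thus an isotropic Gaussian in this space, and $\|DGx\|\sim\sqrt{2/d}\,\chi_{n-k}$.

The functionals other than the rows selected by $D$ are independent of $x$. Together with the conditional law just found, this shows that $x$ almost surely lies in a piece. For that piece, $Z(D,P)\le(\|DGx\|+4\varepsilon)^\varepsilon$. By (4), at most $X_k$ other pieces contribute, each at most $2$. Averaging over $D$ and using Lemma 5,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Pw_P\gamma_k(\mathcal C_P)\Big]\le e^\beta(\mu_k\gamma_k+2r_k)\le\mu_0\gamma_k+5r_k.\tag{6}$$

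*Step 4: summation.* Multiply (6) by $\tau^k$, sum over $k$, and add (5). The error terms satisfy
$$\sum_{k\ge0}\tau^kr_k\le\big((1+1/\tau)^M-1\big)S(\mathcal C^\delta)=O(\varepsilon^2)\,S(\mathcal C^\delta).$$
Lemmas 5 and 7, together with $U\ge1$, complete the proof. ∎

### C.3 One block

Consider $m$ layers $G_1,\dots,G_m$. The *reference orbit* is $\bar h_0=e_1$, $\bar h_\ell=\sigma(G_\ell\bar h_{\ell-1})$, and $\bar D_\ell$ is its pattern at layer $\ell$. A *pseudo-orbit* is a sequence of nonzero vectors $h_0,\dots,h_m\in\mathbb R^d_+$, together with vectors $z_\ell$, such that
$$h_\ell=\sigma(G_\ell z_\ell),\qquad\|z_\ell-h_{\ell-1}\|<\delta\|h_{\ell-1}\|.$$
It *deviates* at layer $\ell$ if the pattern of $z_\ell$ differs from $\bar D_\ell$.

**Lemma 10.** *With probability at least $1-2d^{-5}$, every pseudo-orbit satisfies*
$$\log\frac{\|h_m\|}{\|h_0\|}\le(\lambda+O(\varepsilon))m-\frac b{2d},$$
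*where $b$ is its number of deviations.*

*Proof.* Start from the cone $\mathbb R_+^d\setminus0$, whose potential is at most $\tau^d$. Apply the construction of C.2 at each layer, with a fresh orthogonal matrix. Let $\Phi$ be the sum, over the cones of generation $m$, of the potential times the product of the weights along the line of descent. Set $\Phi=0$ if the event $\mathcal G$ fails at some layer, which has probability at most $me^{-cd}$.

By Lemma 9 and Markov's inequality, with probability at least $1-2d^{-5}$ no such failure occurs and
$$\Phi\le d^5\tau^de^{(\varepsilon\lambda+O(\varepsilon^2))m}.$$

Take any pseudo-orbit. The $G_\ell$ are almost surely invertible, and the constraints on the $z_\ell$ are open. An arbitrarily small change of the $z_\ell$, which keeps their patterns, therefore puts each of them in a cell. By continuity it suffices to treat that case.

By induction, $z_\ell$ then lies in a piece and $h_\ell$ lies in its child, along one line of descent. Since $U\ge1$,
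$$\Phi\ge e^{\beta b}\prod_\ell\Big(\frac{\|h_\ell\|}{\|z_\ell\|}\Big)^\varepsilon\ge e^{\beta b}(1+\delta)^{-\varepsilon m}\Big(\frac{\|h_m\|}{\|h_0\|}\Big)^\varepsilon .$$
Take logarithms and divide by $\varepsilon$. The claim follows because $\varepsilon^{-1}\log(d^5\tau^d)\le\varepsilon m$. ∎

Put $\nu=d^{-2}$ and
$$\omega(h,h')=(\|h\|\|h'\|)^{1-\nu}\,\|h\wedge h'\|^\nu .$$
For any matrix $W$ and any $h,h'\in\mathbb R^d_+$,
$$\|\sigma(Wh)\wedge\sigma(Wh')\|\le\|W\|^2\|h\wedge h'\|,\qquad\omega(\sigma(Wh),\sigma(Wh'))\le\|W\|^2\omega(h,h').\tag{7}$$
To see this, let $ah$, with $a\ge0$, be the projection of $h'$ onto the line of $h$. Then $\|\sigma(Wh')-a\sigma(Wh)\|\le\|W\|\|h'-ah\|$, which gives the first inequality and hence the second.

**Lemma 11.** *Let $A=d^{35/p}$ and $r_*=d^{-81}/A$. With probability at least $1-d^{-4}$, the following holds. If $\|W_\ell-G_\ell\|\le r_*$ for $1\le\ell\le m$, then any two orbits of $W_1,\dots,W_m$ that start in $\mathbb R^d_+$ satisfy*
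$$\omega(h_m,h_m')\le e^{(2\lambda-d^{-3}/5)m}\,\omega(h_0,h_0').$$

*Proof.* The signs of the rows of $G_\ell$ are independent of their outer products. Hence, given the past and $\bar h_{\ell-1}\ne0$, the map $\bar D_\ell G_\ell$ multiplies the area of a fixed parallelogram by a factor distributed as $R_0R_1$. If $\bar h_{\ell-1}=0$, the factor is zero.

Let $\wedge^2J$ denote the action of a matrix $J$ on bivectors. Summing over the basis $e_i\wedge e_j$ and using Lemma 5, we get for any $n$ consecutive layers
$$\mathbb E\Big\|\wedge^2\prod_\ell\bar D_\ell G_\ell\Big\|^p\le d^2e^{p(2\lambda-1/(2d))n}.$$
By Markov's inequality and a union bound over intervals, all these norms are at most $Ae^{(2\lambda-1/(2d))n}$, except with probability $d^{-5}$. Except with probability $O(d^{-5})$, the conclusion of Lemma 10 also holds, and $\|G_\ell\|\le4$ and $\|G_\ell^{-1}\|\le d^{20}$ for all $\ell$. Assume these events.

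We may suppose $\omega(h_m,h_m')>0$. Both orbits are pseudo-orbits, with $z_\ell=G_\ell^{-1}W_\ell h_{\ell-1}$ and likewise for $h'$. Let $b$ count the layers at which at least one of them deviates. Lemma 10 gives
$$\log\frac{\|h_m\|\|h_m'\|}{\|h_0\|\|h_0'\|}\le(2\lambda+O(\varepsilon))m-\frac b{2d}.\tag{8}$$

At every other layer, $h\wedge h'$ is multiplied by $\wedge^2(\bar D_\ell W_\ell)$, which is within $9r_*$ of $\wedge^2(\bar D_\ell G_\ell)$. Expand the product over an interval of $n$ such layers. A term with $j$ error factors has at most $j+1$ unperturbed stretches. The product therefore has norm at most
$$A\big(e^{2\lambda-1/(2d)}+9r_*A\big)^n\le Ae^{(2\lambda-1/(4d))n}.$$
There are at most $b+1$ such intervals, and by (7) each remaining layer costs a factor of at most $25$. Thus
$$\log\frac{\|h_m\wedge h_m'\|}{\|h_0\wedge h_0'\|}\le\Big(2\lambda-\frac1{4d}\Big)m+(b+1)\log(30A).\tag{9}$$

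Add $1-\nu$ times (8) to $\nu$ times (9). The coefficient of $b$ is negative, because $\nu\log(30A)=O(d^{-2}\log d)$. The other terms sum to at most $(2\lambda-d^{-3}/5)m$. ∎

### C.4 Proof of Theorem 2

Split the layers into $\lfloor L/m\rfloor$ blocks of length $m$ and a remainder. Call a block *good* if the conclusion of Lemma 11 holds for it. The blocks are independent. By Hoeffding's inequality, at most $2d^{-4}L/m$ of them fail to be good, except with probability $e^{-L/d^{22}}$. Except with probability $e^{-L}$, we also have
$$\sum_{\ell=1}^L\|G_\ell\|_F^2\le3dL.\tag{10}$$

Let $W$ be as in the theorem. At most $L/(d^{C_0}r_*^2)$ layers have $\|W_\ell-G_\ell\|>r_*$. Discard the blocks that contain such a layer, the blocks that are not good, and the remainder. For large $C_0$, this discards $n\le4d^{-4}L$ layers.

We have $\sum_\ell\|W_\ell\|^2\le8dL$. By (7) and the inequality of arithmetic and geometric means, the discarded layers multiply $\omega$ by at most
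$$(8dL/n)^n\le e^{O(d^{-4}L\log d)}.$$
The other blocks multiply it by at most $e^{(2\lambda-d^{-3}/5)(L-n)}$. The total factor is at most $e^{(2\lambda-d^{-4})L}$. The theorem follows from $\|h\wedge h'\|\le\omega(h,h')\le\|h\|\|h'\|$. ∎

## D Main theorem: proof

For gradient descent, times refer to iterates, and $\int\cdots dt$ means $\sum_k\eta_k\cdots$ with the integrand evaluated at $\Theta_k$. Let $\mathcal L_0$ be the initial loss. Definition 2 gives $\int\|g\|^2dt\le2\mathcal L_0$.

Put $\rho_i=-\langle\partial\mathcal L/\partial f_i,f_i\rangle$. Since $\sigma'(z)z=\sigma(z)$, the blocks of any gradient $g$ satisfy
$$\langle g^{W_\ell},W_\ell\rangle=\langle g^V,V\rangle=-\sum_i\rho_i\quad(0\le\ell\le L),\tag{11}$$
$$g^{W_0}=-\sum_ia_ix_i^\top\quad\text{for vectors }a_i\text{ with }\langle a_i,W_0x_i\rangle=\rho_i.\tag{12}$$
Identity (11) is the source of the balancedness of layers in [7].

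### D.1 Plateaus and path length

Let $\operatorname{gap}(u)$ be the distance from $u$ to $q\mathbb Z$.

**Lemma 12.** *For the logistic loss, $\operatorname{gap}(\mathcal L)\le4\sum_i|\rho_i|$. For the square loss and $F$ of rank at most one, $\operatorname{gap}(\mathcal L)\le6N^2\xi$, where*
$$\xi=\max\big(\max_i|\rho_i|,\ \|(Y-F)F^\top\|_F\big).$$

*Proof.* For the logistic loss, $\rho_i=z/(1+e^z)$ with $z=y_if_i$. If $z\le1$, the $i$-th loss is within $|z|\le4|\rho_i|$ of $\log2$. If $z>1$, it is at most $e^{-z}\le2\rho_i$.

For the square loss we may assume $\xi\le1$. Write $F=us^\top$ with $\|u\|=1$, and put $a=Y^\top u$. Then
$$\rho_i=s_i(a_i-s_i),\qquad2\mathcal L=N+\sum_i\big((a_i-s_i)^2-a_i^2\big).$$
Let $J=\{i:|a_i-s_i|\le|s_i|\}$, and let $b$ agree with $a$ on $J$ and vanish elsewhere. Then $(s_i-b_i)^2\le|\rho_i|\le\xi$ for all $i$. For $i\notin J$ we also have $(a_i-s_i)^2-a_i^2=-2\rho_i-s_i^2$. Therefore
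$$\big|2\mathcal L-N+\|b\|^2\big|\le3N\xi .$$

The matrix $Q=Y\operatorname{diag}(\mathbf 1_J)Y^\top$ is diagonal with integer entries. It satisfies $Qu=Yb$ and $u^\top Qu=\|b\|^2$. Since $(Y-F)F^\top=(Ys-\|s\|^2u)u^\top$,
$$\big\|Qu-\|s\|^2u\big\|\le\xi+\|Y\|\|s-b\|\le2N\sqrt\xi .$$

Let $Z$ take the value $Q_{kk}$ with probability $u_k^2$. It has mean $\|b\|^2$ and variance at most $4N^2\xi$. If $\phi$ is the fractional part of the mean of an integer-valued variable, its variance is at least $\phi(1-\phi)$. So $\|b\|^2$ is within $8N^2\xi$ of an integer, and $2\mathcal L$ is within $11N^2\xi$ of an integer. ∎

The next lemma is a version of the length argument of Łojasiewicz [15, 14], in the borderline case where the bound diverges logarithmically.

**Lemma 13.** *Let $T\ge2$ and $t_*\le T$. For a descent trajectory, put $\operatorname{len}=\int_0^{t_*}\|g\|\,dt$ and $I=\int_0^{t_*}\operatorname{gap}(\mathcal L)\,dt$. Then*
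$$\operatorname{len}^2\le O(1)\,(1+\mathcal L_0)(I+1+\mathcal L_0)\log T .$$

*Proof.* For the flow, put $w=\operatorname{gap}(\mathcal L)+1/T$. For gradient descent, add to $w$ the decrease of the loss in the current step. Since $\operatorname{gap}$ is 1-Lipschitz, $w$ then dominates $\operatorname{gap}(u)+1/T$ for every $u$ between the two consecutive loss values.

In both cases $\int w\,dt\le I+1+\mathcal L_0$ and
$$\int\frac{\|g\|^2}{w}\,dt\le2\int_0^{\mathcal L_0}\frac{du}{\operatorname{gap}(u)+1/T}=O\big((1+\mathcal L_0)\log T\big).$$
Apply the Cauchy–Schwarz inequality. ∎

### D.2 Proof of Theorem 1

The letter $B$ denotes quantities bounded by $(Nd\kappa)^{O(1)}$, with exponents independent of $C$. Admissibility gives $\mathcal L_0\le N(d+1)^2\le B$. For large $C$ we have $2\le T\le e^{L/d^5}$ and $\zeta T\le1$.

**The good event.** We require the conclusion of Theorem 2, the bound (10), and $\|G_0\|_F^2\le3N$. We also require that, when all $c_\ell=1$, each nonzero column of the initial $H_L$ has length at least $e^{(\lambda-d^{-5})L}$.

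Conditionally on being nonzero, the logarithm of this length is a sum of $L+1$ independent terms of mean $\lambda$ and variance $O(1)$. By Chebyshev's inequality, the last requirement fails with probability $O(Nd^{10}/L)$. All requirements hold together with probability at least $1-1/d$.

If $\Lambda=0$, then almost surely every input meets a layer whose pre-activations are all strictly negative. All gradients then vanish near the initial point, the trajectory is constant with $H_L=0$, and the theorem holds. Otherwise,
$$\alpha\,e^{\lambda L}\prod_{\ell=1}^Lc_\ell\le3\Lambda\,e^{L/d^5}.\tag{13}$$

**The network is collapsed inside a large ball.** Let $\mathcal B$ be the open ball of radius $\frac13\sqrt{L/d^{C_0}}$ around the initial parameters. Consider a point of the trajectory in $\mathcal B$ with training time at most $T$.

By (11), the squared Frobenius norm of each layer has changed by $2\int\sum_i\rho_i\,dt$ plus a discretization term in $[0,2\mathcal L_0]$. By (10), the average of $\|W_\ell\|_F^2$ over $1\le\ell\le L$ is $O(d)$ in $\mathcal B$. Hence $\int\sum_i\rho_i\,dt\le O(d)$. In addition, $V$ has moved by at most $\sqrt{2t\mathcal L_0}$. These facts give
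$$\|W_0\|_F\le B,\qquad\|V\|_F\le B,\qquad\Lambda\|V\|_F\le B\sqrt T.\tag{14}$$

Theorem 2 applies to the matrices $W_\ell/c_\ell$. By (1) and (13), the matrix $\alpha H_L$ is collapsed up to
$$3\Lambda\|W_0\|\,e^{-L/(2d^4)+L/d^5}.$$
By (14), for large $C$, it follows that $\alpha H_L$ is $\zeta\Lambda$-collapsed and $F$ is $\zeta$-collapsed. The ball and the constraints (14) are convex, so the same is true on the segment between two such points.

The bound on the loss follows. For the square loss, a matrix of rank one is at squared distance at least $\|Y\|_F^2-\|Y\|^2=N-N_{\max}$ from $Y$. For the logistic loss, all members of one class have $y_if_i\le\zeta$.

It remains to show that the trajectory stays in $\mathcal B$. Suppose that it first leaves $\mathcal B$ at a time $t_*$ with $t_*\max(1,\Lambda^2)\le T$. Then
$$\operatorname{len}\ge\tfrac13\sqrt{L/d^{C_0}}.\tag{15}$$

**Case (a).** Let $x_i^*$ be the basis dual to the inputs, so that $\|x_i^*\|\le\kappa$. Before $t_*$, (12) and (14) give
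$$|\rho_i|=|\langle g^{W_0}x_i^*,W_0x_i\rangle|\le B\|g\|.$$
For the square loss we also have $(Y-F)F^\top=-g^VV^\top$, whose Frobenius norm is at most $B\|g\|$. Moreover $\|F\|_F\le B$ for this loss. Replacing $F$ by the nearby matrix of rank one thus changes $\mathcal L$ and $\xi$ by at most $B\zeta$.

For both losses, Lemma 12 yields
$$\operatorname{gap}(\mathcal L)\le B(\|g\|+\zeta).$$
Therefore $I\le B(\operatorname{len}+1)$. Lemma 13 gives $\operatorname{len}\le B\log T=B\sqrt L/\Delta$, which contradicts (15) for large $C$.

**Case (b).** For orthonormal inputs, (12) shows that the increment of $\|W_0x_i\|^2$ over a time interval is $2\int\rho_i\,dt$ plus a term in $[0,2\mathcal L_0]$. The bound $\|W_0\|_F\le B$ also holds at $t_*$, since a single step has length at most $\sqrt{2\mathcal L_0}$. Hence
$$\Big|\int_{t'}^{t''}\rho_i\,dt\Big|\le B\qquad\text{for all }t'\le t''\le t_*.\tag{16}$$

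Let $t_1$ be the first time before $t_*$ at which $\mathcal L\le qN-2N\zeta$, with $t_1=t_*$ if there is none. Convexity of the loss in $F$ gives $\mathcal L-qN\le-\sum_i\rho_i$. Before $t_1$ we therefore have
$$\operatorname{gap}(\mathcal L)\le|\mathcal L-qN|\le-\sum_i\rho_i+4N\zeta .$$
By (16), this period contributes at most $B$ to $I$.

From $t_1$ on, the loss is at most $qN-2N\zeta$, also between iterates. This forces $\max_i|f_i|\ge2\zeta$. Since $F$ is $\zeta$-collapsed, exactly one of the closed conditions $\min_if_i\ge-\zeta$ and $\max_if_i\le\zeta$ holds. By continuity along the trajectory, it is the same condition at all times in $[t_1,t_*)$.

The number $\rho_i$ has the sign of $y_if_i$, and $|\rho_i|\le|f_i|$. So $\rho_i$ has a constant sign on this period, up to an error $\zeta$. By (16),
$$\int_{t_1}^{t_*}|\rho_i|\,dt\le B+2\zeta T .$$
Lemma 12 now gives $I\le B$. Lemma 13 gives $\operatorname{len}^2\le B\log T=BL/\Delta$, which contradicts (15) for large $C$. ∎

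## E Details: rank versus gradient norm

**Proof of Proposition 3.** For small $c$, the following hold with probability $1-o(1)$ as $d\to\infty$: $\|V\|\le2\sqrt d$; $\|W_\ell\|_F\le2\sqrt d$ for $1\le\ell\le L$; and no layer shrinks the representation of any input by more than a factor of $2$. In particular, the initialization is well defined and admissible.

*Lower bound.* View $\rho=\sum_i\rho_i$ as a function of $V$. Then
$$\rho(V)+\rho(-V)=-\sum_if_i\tanh(f_i/2).$$
Given the hidden weights, one of the $f_i$ is standard Gaussian, so its modulus exceeds $1/2$ with probability at least $0.6$. By symmetry, $|\rho|\ge0.06$ with probability at least $0.3$. Now (11) gives the lower bound for all layers at once.

*Upper bound.* Fix an input with representations $h_\ell$, and let $J$ be the Jacobian of $h_L$ with respect to $h_\ell$. Since $\alpha\|Jh_\ell\|\le1$,
$$\|\nabla_{W_\ell}f_i\|_F\le\alpha\|V\|\|J\|\|h_{\ell-1}\|\le4\sqrt d\;\frac{\|J\|\|h_\ell\|}{\|Jh_\ell\|}.$$

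Freeze the later patterns at any nonzero values. Flipping the incoming and outgoing weights of one neuron changes the sign of its pre-activation and of no other, and it preserves $J^\top J$. Conditioning on the patterns therefore does not change the law of $J^\top J$, as in [10]. This law is rotation invariant.

The last ratio is thus at most $1/|\langle u,h_\ell/\|h_\ell\|\rangle|$ for a uniform unit vector $u$, and it exceeds $z$ with probability at most $\sqrt d/z$. Take $z=100NL\sqrt d$, apply a union bound over inputs and layers, and sum over the inputs. The total probability is at least $0.29-o(1)$. ∎

**Proof of Proposition 4.** Let $a$ be the smallest eigenvalue of $H_L^\top H_L$ divided by its trace. The Cauchy–Schwarz inequality gives $(1-a)^2\le(N-1)/r(H_L)$, so $a\ge1/(4N)$.

In time $t=O(N^4/\Lambda^2)$ the parameters move by at most $\sqrt{tN}$, which tends to zero as $\alpha\to\infty$. For large $\alpha$, the smallest eigenvalue of $\alpha^2H_L^\top H_L$ therefore stays above $\Lambda^2/(8N)$ during this time.

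While $\mathcal L\ge1/10$, both losses satisfy $\|\partial\mathcal L/\partial F\|_F\ge c/N$. Hence
$$-\frac{d}{dt}\mathcal L\ge\|g^V\|_F^2\ge c\Lambda^2/N^3 .$$
Since $\mathcal L_0\le N$, the loss reaches $1/10$ by time $O(N^4/\Lambda^2)$. ∎
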